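\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\wind}{wind}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf An active-set method with $O(n^{3/2})$ pivots for convex isotonic regression and total variation in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study convex isotonic regression with generalized order restrictions on a planar graph with $n$ nodes. The model contains isotonic regression on a grid and anisotropic total variation denoising of images. For trees, Chen, Li and Su gave a recursive method that updates its active set $O(n^2)$ times. We give a recursion that adds one layer of a plane graph at a time, and a pivot rule under which each edge enters the active set fewer than $8k$ times, where $k$ is the number of layers. The exact solution is found after at most $3n-2$ pivots on a tree and after $O(n^{3/2})$ pivots on a grid, and the latter bound is attained. The losses are arbitrary differentiable strongly convex functions, and degeneracy is allowed. When operations on pooled losses have unit cost, the method takes $O(nk\log^2 n)$ time. Combined with planar minimum cuts, it solves the problem on every planar graph in $O(n^{3/2}\log^4 n)$ time.
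\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a directed planar graph with $n$ nodes. We are concerned with the problem
\begin{equation}\label{prob}
\min_{x\in\Re^{V}}\ \sum_{v\in V}f_v(x_v)+\sum_{(u,v)\in E}\lambda_{u,v}(x_u-x_v)_+ +\sum_{(u,v)\in E}\mu_{u,v}(x_v-x_u)_+ ,
\end{equation}
where the losses $f_v$ are convex and $\lambda_{u,v},\mu_{u,v}\in[0,+\infty]$. An infinite coefficient stands for the corresponding order constraint. Chen, Li and Su \cite{cls} studied this model on trees. Two important instances need a two-dimensional grid instead. With $\lambda=+\infty$ and $\mu=0$, problem \eqref{prob} is bivariate isotonic regression \cite{sww}. With $\lambda=\mu<+\infty$, it is anisotropic total variation denoising of an image \cite{cd,rof}.

On a chain, isotonic regression is solved by the pool-adjacent-violators algorithm (PAVA) \cite{ayer}, which Best and Chakravarti \cite{bc} identified as a dual feasible active-set method. It stops at the exact solution after a linear number of steps, each of which changes one constraint and solves one scalar equation. Yu and Xing \cite{yx} extended it to arborescences. Chen, Li and Su asked whether its ideas also apply to the penalties in \eqref{prob}, and showed that they do on trees. Their method adds one leaf at a time. During one insertion an edge joins and leaves the set of equality constraints at most once, which gives at most $(n-1)^2$ updates and $O(n^3)$ time. For piecewise quadratic losses on trees, dynamic programming takes $O(n\log n)$ time \cite{kpr}.

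For graphs with cycles, the standard approach is through parametric minimum cuts \cite{ggt,hoch01}. The network simplex method of Goldfarb and Hao \cite{gh} and the parametric pseudoflow and simplex methods of Hochbaum \cite{hoch08} make $O(n|E|)$ pivots, which is $O(n^2)$ on a grid. To our knowledge, no subquadratic pivot bound has been published for \eqref{prob} on grids. The best published running times we know that are independent of the precision of the data are $O(n^2\log n)$ for least squares on planar graphs \cite{ggt} and $O(n^2)$ for least squares isotonic regression on grids \cite{sww}. If dependence on the precision is accepted, bisection with planar minimum cuts takes nearly linear time \cite{bkmnw,hoch01}; see also \cite{stout}. We do not improve on bounds of that kind.

We show that the PAVA has an extension to plane graphs whose number of steps is governed by the number $k$ of layers of the graph, that is, by its outerplanarity. A step, called a \emph{pivot}, removes at most one edge from a forest of equality constraints and adds at most one. Our results are the following.
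\begin{itemize}
\item The method finds the exact solution in at most $19nk$ pivots (Theorem \ref{thm:main}). The bound is $3n-2$ on trees and $O(n^{3/2})$ on grids, whatever the losses and coefficients. On grids it is attained up to a constant (Proposition \ref{prop:lower}).
\item With unit-cost operations on pooled losses, the running time is $O(nk\log^2n)$. For a planar graph with any number of layers, the method leads to an exact algorithm that takes $O(n^{3/2}\log^4n)$ time (Theorem \ref{thm:planar}).
\end{itemize}

We take from \cite{cls} the idea of solving nested subproblems and bounding how often a single edge changes its status. The closest work in technique is that of Klein and Mozes \cite{km}, which builds on leftmost planar flows \cite{bk,erickson}. They use winding numbers to prove a bound of order $nk$ on the pivots of a static maximum flow computation with a \emph{single sink}. Flows with all terminals on one face are treated in \cite{bh}. In \eqref{prob}, however, every node is a source at low levels and a sink at high levels. A separate bound of order $nk$ for each layer would give $nk^2$, which is quadratic on a grid. Our main observation is that one winding number can be followed through the whole recursion, at a loss of at most two per layer.

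Section \ref{sec:pre} collects preliminaries. Section \ref{sec:alg} presents and analyzes the method, and Section \ref{sec:deep} treats planar graphs with many layers. Section \ref{sec:con} concludes. The Appendix contains the removal of infinite coefficients, the data structures, and an example.

\section{Preliminaries}\label{sec:pre}

We may assume that $G$ is connected, that its underlying graph is simple, and that it is drawn in the plane. Each edge gives two opposite \emph{darts}. For $(u,v)\in E$, put $c(u,v)=\lambda_{u,v}$ and $c(v,u)=\mu_{u,v}$. The penalty in \eqref{prob} is then the sum of $c(u,v)(x_u-x_v)_+$ over all darts, and the original directions play no further role.

The \emph{depth} $\ell(v)$ is $1$ if $v$ lies on the outer face. Otherwise it is one more than the least depth of a node that shares a face with $v$. The nodes of equal depth form a \emph{layer}, and $k=\max_v\ell(v)$. A tree has $k=1$, and an $a\times b$ grid has $k=\lceil\min(a,b)/2\rceil\le\sqrt n$.

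Place a new node $o$ of depth $0$ in the outer face and call it the anchor of that face. As the anchor of any other face, choose one of its nodes of least depth. Every $v\in V$ lies on a face whose anchor has depth $\ell(v)-1$. Choose one such face and draw in it a new \emph{auxiliary edge} from the anchor to $v$. The new edges in one face have a common end, so they can be drawn without crossings. They form a tree $T^+$, rooted at $o$, in which $v$ is at distance $\ell(v)$ from $o$. Let $G^+$ be the plane multigraph $G\cup T^+$. The node $o$ lies on its outer face.

Let $T\subseteq G^+$ be a tree containing $o$. Thicken $T$ to a disc and walk once clockwise around the disc, starting next to $o$ at a fixed corner of the outer face. The walk crosses, near its tail, each dart that has its tail in $T$ and whose edge is not in $T$. We call the resulting order of these darts the \emph{tour} of $T$. For $u,v\in V$, write $u\prec v$ if $\ell(u)>\ell(v)$, or if $\ell(u)=\ell(v)$ and the walk around $T^+$ reaches $u$ before $v$.

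\begin{lemma}\label{lem:tour}
Let $\alpha$ and $\beta$ be the two darts of an edge outside $T$ with both ends in $T$, where $\alpha$ comes first in the tour. Let $C$ be the cycle that this edge closes in $T$.
\begin{enumerate}[(a)]
\item The interior of $C$ lies to the right of $\alpha$.
\item If a dart $(u,w)$ lies strictly between $\alpha$ and $\beta$ in the tour, then $w$ is on $C$ or in its interior. If moreover $w\in T$, then $(w,u)$ also lies between $\alpha$ and $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The walk starts outside $C$ and meets $C$ only where it crosses $\alpha$ and $\beta$. It is therefore inside $C$ exactly between these two crossings. A clockwise walk crosses each dart from left to right, which gives (a). Apart from its ends, the edge of $(u,w)$ lies on one side of $C$, which gives (b).
\end{proof}

For a closed walk $\Gamma$ in $G^+$ and a face $\varphi$ of $G^+$, let $\wind(\Gamma,\varphi)$ be the net number of clockwise turns of $\Gamma$ around a point of $\varphi$. We identify walks with formal sums of darts, the reverse of a dart being its negative. The winding number is additive in this sum.

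\begin{lemma}\label{lem:wind}
If a closed walk $\Gamma$ consists of a simple path and $t$ further darts, then $|\wind(\Gamma,\varphi)|\le t$ for every face $\varphi$.
\end{lemma}
\begin{proof}
Split $\Gamma$ into closed walks without repeated nodes. Each has winding number $0$ or $\pm1$, and each uses at least one of the $t$ further darts.
\end{proof}

We now turn to the losses. The first assumption is the one made in \cite{cls}, and it is in force throughout.

\begin{assumption}\label{as:convex}
Every $f_v$ is a differentiable and strongly convex function on $\Re$.
\end{assumption}

Thus $f_v'$ is a continuous increasing bijection of $\Re$. A \emph{pooled function} is a function $\sum_{v\in X}f_v'+\theta$ with $X\subseteq V$ and $\theta\in\Re$. The second assumption is needed only for running times.

\begin{assumption}\label{as:cost}
Pooled functions have a representation in which the following take constant time: forming $f_v'$, adding a constant, adding two pooled functions with disjoint node sets, evaluating at a point, and finding the zero when $X\neq\emptyset$.
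\end{assumption}

The complexity analysis in \cite{cls} also charges unit cost for such a zero. For weighted least squares a pooled function is affine, and our running times count ordinary arithmetic operations and comparisons.

By Appendix \ref{app:inf}, we may assume that $c$ is finite. A \emph{flow} is a function $z$ on the darts of $G$ with $z(u,v)=-z(v,u)$ and $z\le c$. It \emph{saturates} $(u,v)$ if $z(u,v)=c(u,v)$.

\begin{lemma}\label{lem:kkt}
Problem \eqref{prob} has a unique solution $x^*$. A vector $x$ equals $x^*$ if and only if there is a flow $z$ such that
\begin{equation}\label{eq:kkt}
f_v'(x_v)+\sum_w z(v,w)=0\quad\forall\, v\in V,\qquad z(u,v)=c(u,v)\ \text{ whenever }x_u>x_v .
\end{equation}
\end{lemma}
\begin{proof}
The objective is finite and strongly convex. As a function of $x_u-x_v$, the penalty of an edge has subdifferential $\{c(u,v)\}$, $[-c(v,u),c(u,v)]$ or $\{-c(v,u)\}$ according as the argument is positive, zero or negative. The sum rule gives \eqref{eq:kkt}.
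\end{proof}

\section{A recursive algorithm for solving problem (\ref{prob})}\label{sec:alg}

For $1\le i\le k$, let $V_i=\{v\in V:\ell(v)\ge i\}$ and consider the subproblem
\begin{equation}\label{prob:i}
\min_{x\in\Re^{V_i}}\ \sum_{v\in V_i}f_v(x_v)+\sum_{u,v\in V_i}c(u,v)(x_u-x_v)_+ +\sum_{v\in V_i,\ w\in V\setminus V_i}c(v,w)\,x_v ,
\end{equation}
where the last two sums run over darts. The last sum treats the nodes outside $V_i$ as if their values were $-\infty$. Denote the solution by $x^{(i)}$, so that $x^{(1)}=x^*$.

The algorithm computes $x^{(k)},\dots,x^{(1)}$ simultaneously while raising a common level $s$. We first describe a pivot in combinatorial terms and bound the length of \emph{every} sequence of pivots. The losses enter afterwards, and they only decide where the next pivot takes place.

\subsection{The \textit{pivot} subroutine}

A \emph{configuration} consists of a set $W\subseteq V$ of \emph{open} nodes and a rooted forest $F\subseteq G$ with node set $W$, in which each root has the least depth in its tree. The other nodes are \emph{closed}. The \emph{rank} of an open node is the depth of its root, and a closed node has rank $0$. For $q\in W$, let $X_q$ consist of $q$ and its descendants.

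Define a list $\Lambda(q)$ as follows. Go once clockwise around $q$, starting just after the edge to its parent. If $q$ is a root, start at the auxiliary edge to its parent in $T^+$. Write down each dart of $G$ with tail $q$, and immediately after a dart to a child $q'$ write down $\Lambda(q')$. Thus $\Lambda(q)$ lists the darts with tail in $X_q$. If $q$ has parent $p$, then $\Lambda(q)$ directly follows $(p,q)$ and ends with $(q,p)$. Let $\Lambda$ be the concatenation of the lists of the roots in the order $\prec$.

If an edge outside $F$ has two open ends, its dart that comes first in $\Lambda$ is called \emph{forward}. Every dart from an open node to a closed node is also called forward. In particular,
\begin{equation}\label{eq:rank}
\text{a dart from a node to a node of smaller rank is forward.}
\end{equation}
A configuration plays the role of the active set in \cite{cls}. The edges of $F$ are the equality constraints, and the forward darts are those whose multipliers are held at their bounds.

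\begin{algorithm}[htbp]
\caption{The subroutine \textit{pivot}$(q)$, for an open node $q$}\label{alg:pivot}
\begin{algorithmic}[1]
\State Let $X=X_q$. The \emph{candidates} are the forward darts from $X$ to $W\setminus X$.
\State If there is a candidate, let $(u,w)$ be the one whose reverse $(w,u)$ is first in $\Lambda$.
\State If $q$ has a parent $p$, remove the edge $\{p,q\}$ from $F$.
\If{there is a candidate}
\State Add $\{u,w\}$ to $F$, so that $X$ joins the tree of $w$. We say that $(u,w)$ \emph{enters}.
\Else
\State Close all nodes of $X$.
\EndIf
\end{algorithmic}
\end{algorithm}

Two objects are used in the analysis. For an open node $v$ with root $r$, let $\gamma_v$ be the path that follows $T^+$ from $o$ to $r$ and then $F$ from $r$ to $v$. It is simple, because the nodes before $r$ have depth less than $\ell(r)$ and the others have depth at least $\ell(r)$. For $1\le i\le k$, let $T_i$ consist of the part of $T^+$ on the nodes of depth less than $i$, the trees of rank $i$, and the auxiliary edges from the roots of these trees to their parents in $T^+$. For the same reason, $T_i$ is a tree. By construction, $\Lambda$ and the tour of $T_i$ induce the same order on the darts of $G$ outside $F$ whose tails have rank $i$.

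\begin{lemma}\label{lem:pivot}
A pivot produces a configuration and increases no rank. The new forward darts are the old ones, together with $(p,q)$ if $q$ had a parent, and without the entering dart and the darts whose tails have been closed.
\end{lemma}
\begin{proof}
If there is no candidate, all forward darts between $X$ and $W\setminus X$ point into $X$, and the claim is clear. So let $(u,w)$ enter, and let $i$ be the old rank of $X$. The dart $(w,u)$ comes after the segment $\Lambda(q)$. Hence the rank of $w$ is at most $i$, which proves the first sentence.

Write $\Lambda(q)=\Lambda_1\,(u,w)\,\Lambda_2$. Read cyclically, this list follows the clockwise walk around the tree on $X$, which does not depend on the root of that tree. The pivot therefore deletes this segment and inserts $\Lambda_2\,\Lambda_1\,(u,w)$ immediately after $(w,u)$.

Darts that preceded the segment still precede it. So forward darts into $X$ remain forward, and $(p,q)$ becomes forward. The other candidates remain forward because their reverses come after $(w,u)$. Edges with no end in $X$, or with a closed end, are unaffected.

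It remains to exclude an edge outside $F$ with one dart in $\Lambda_1$ and the other in $\Lambda_2$. Such an edge would close in $T_i$ a cycle $C$ with all its nodes in $X$. By Lemma \ref{lem:tour}(b), $w$ would lie in the interior of $C$, so $\gamma_w$ would meet $X$. But the part of $\gamma_w$ in $F$ avoids $X$, since $w$ is not in $X_q$. The other nodes of $\gamma_w$ have depth less than $i$, so they avoid $X$ too.
\end{proof}

\subsection{The number of pivots}

Call a pivot \emph{flat} if it leaves the rank of $X$ unchanged and \emph{descending} otherwise. A pivot that closes $X$ is descending. The next proposition takes the place of the one-entry property of \cite[Lemma 4]{cls}.

\begin{proposition}\label{prop:count}
Start from $W=V$ with no forest edges, and perform pivots at arbitrarily chosen open nodes. Then each dart $(u,w)$ enters in at most $3\ell(u)-2$ flat pivots and in at most $\ell(u)-1$ descending pivots. The total number of pivots is at most
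\begin{equation}\label{eq:count}
\sum_{v\in V}\Big(\deg(v)\,\big(3\ell(v)-2\big)+\ell(v)\Big).
\end{equation}
\end{proposition}
\begin{proof}
The rank of $v$ starts at $\ell(v)$. So $v$ belongs to the set $X$ of at most $\ell(v)$ descending pivots, and at most $\ell(v)-1$ of these leave it open. Only the claim on flat pivots remains to be proved.

Write $T[a,b]$ for the path from $a$ to $b$ in a tree or forest $T$. Fix a node $v$ and a face $\varphi$ of $G^+$. While $v$ is open, define
\[
h=\wind\big(T^+[o,v]-\gamma_v,\ \varphi\big).
\]
Initially $h=0$. Since $\gamma_v$ is simple and $T^+[o,v]$ has $\ell(v)$ darts, Lemma \ref{lem:wind} gives $h\le\ell(v)$ at all times.

The path $\gamma_v$ changes only in pivots with $v\in X$. Consider such a pivot, with entering dart $(u,w)$. In terms of the old configuration, the new path is $\gamma_w+(w,u)+F[u,v]$, while $\gamma_v=\gamma_u+F[u,v]$ as a formal sum. Hence $h$ increases by $\wind(\Gamma,\varphi)$, where
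\[
\Gamma=\gamma_u+(u,w)-\gamma_w .
\]
Let $i$ and $j$ be the old ranks of $u$ and $w$.

\emph{Case $j=i$.} Both $\gamma_u$ and $\gamma_w$ lie in $T_i$, so $\Gamma$ is the cycle that $(u,w)$ closes in $T_i$. As $(u,w)$ is forward, Lemma \ref{lem:tour}(a) shows that $\Gamma$ is clockwise. Therefore $h$ does not decrease, and it increases by one if $\varphi$ is the face to the right of $(u,w)$.

\emph{Case $j<i$.} Let $r$ and $r'$ be the roots of $u$ and $w$, and let $y$ be the ancestor of $r$ in $T^+$ of depth $j-1$. Then
\[
\Gamma=\Big(F[r,u]+(u,w)+F[w,r']+T^+[r',y]\Big)+T^+[y,r].
\]
The paths $F[r,u]$ and $F[w,r']$ lie in different trees, and their nodes have depth at least $j$. The nodes of $T^+[r',y]$ other than $r'$ have depth less than $j$. So the walk in parentheses is a simple path. The path $T^+[y,r]$ has $i-j+1$ darts. By Lemma \ref{lem:wind}, $h$ decreases by at most $i-j+1\le2(i-j)$.

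While $v$ is open, its rank falls by at most $\ell(v)-1$ in total. The second case therefore lowers $h$ by at most $2\ell(v)-2$ in total. Since $h\le\ell(v)$, the first case raises $h$ at most $3\ell(v)-2$ times. For a given dart, apply this with $v$ its tail and $\varphi$ the face to its right.
\end{proof}

For later use, give a flat pivot \emph{cost} $1$ and a descending pivot cost $\sum_{v\in X}(1+\deg(v))$. Since $|E|\le 3n$, one pivot has cost $O(n)$, and every sequence of pivots as in Proposition \ref{prop:count} has total cost $O(nk)$.

\subsection{The algorithm and its complexity}

For a configuration and open nodes $v$ and $q$, define the pooled functions
\[
g_v(s)=f_v'(s)+\sum_{(v,w)\text{ forward}}c(v,w)-\sum_{(w,v)\text{ forward}}c(w,v),\qquad Z_q(s)=\sum_{v\in X_q}g_v(s).
\]
Let $c_q=c(p,q)$ if $q$ has parent $p$, and $c_q=0$ if $q$ is a root. The \emph{event level} $\tau(q)$ is the solution of $Z_q(s)=c_q$. The method is stated in Algorithm \ref{alg:main}.

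\begin{algorithm}[htbp]
\caption{A layered active-set method for problem \eqref{prob}}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Initialize:} $W=V$, and $F$ has no edges.
\While{$W\ne\emptyset$}
\State Choose $q\in W$ with the smallest event level, and set $s=\tau(q)$.
\State Call \textit{pivot}$(q)$. Set $x_v=s$ for every node $v$ that it closes.
\EndWhile
\State {\bf Return:} $x$
\end{algorithmic}
\end{algorithm}

The multipliers at level $s$ are the antisymmetric function $z$ defined as follows. It equals $c$ on forward darts, and $z(p,q)=Z_q(s)$ if $p$ is the parent of $q$. An edge with two closed ends keeps the last value it had. Put
\[
e_v=f_v'(s)+\sum_w z(v,w).
\]
Then $e_v=Z_v(s)$ at a root, and $e_v=0$ at every other open node. Forests with imbalances only at their roots are also the basis of the pseudoflow algorithm \cite{hoch08}.

\begin{lemma}\label{lem:inv}
The levels of successive pivots are nondecreasing. A pivot leaves $z$ unchanged, and $e_v=0$ on its set $X$. At each pivot and at all levels between pivots,
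\begin{equation}\label{eq:inv}
z\text{ is a flow},\qquad e_v\le0\ \text{ on }W,\qquad e_v\ge0\ \text{ on }V\setminus W .
\end{equation}
\end{lemma}
\begin{proof}
In the initial configuration, \eqref{eq:inv} holds for all sufficiently negative $s$. Raising $s$ changes $z$ only on $F$, where it increases the values from parent to child. It also increases $e_v$ at the roots and at the closed nodes. So \eqref{eq:inv} persists up to the smallest event level $\tau(q)$.

At this level, either $(p,q)$ is saturated, or $q$ is a root and $e_q=0$. In both cases $e_v=0$ on $X$. By Lemma \ref{lem:pivot}, the old $z$ saturates all forward darts of the new configuration. It also satisfies $e_v=0$ at all open nodes of that configuration other than the roots. These equations determine the values on a forest, so the new $z$ equals the old one. Hence \eqref{eq:inv} still holds, and all new event levels are at least $s$.
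\end{proof}

\begin{proposition}\label{prop:correct}
For $v\in V_i$, the pivot at which the rank of $v$ falls below $i$ has level $x^{(i)}_v$.
\end{proposition}
\begin{proof}
This pivot exists, since the algorithm terminates by Proposition \ref{prop:count}. Call it the pivot of $v$, let $y_v$ be its level, and let $\hat z(v,w)$ be the value of $z(v,w)$ at that time. Lemma \ref{lem:inv} gives $\hat z\le c$ and $f_v'(y_v)+\sum_w\hat z(v,w)=0$.

Let $w$ be a neighbor of $v$. If $w\notin V_i$, then $\hat z(v,w)=c(v,w)$ by \eqref{eq:rank}. If $w\in V_i$ has the same pivot as $v$, then $\hat z(w,v)=-\hat z(v,w)$. If the pivot of $w$ comes later, then by \eqref{eq:rank} the dart $(w,v)$ is forward both just after the pivot of $v$ and just before the pivot of $w$. Hence $\hat z(w,v)=c(w,v)=-\hat z(v,w)$. This last case applies whenever $y_w>y_v$. Thus $y$ and $\hat z$ satisfy the conditions of Lemma \ref{lem:kkt} for problem \eqref{prob:i}.
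\end{proof}

The next lemma is proved in Appendix \ref{app:ds}. Its last sentence is needed only in Section \ref{sec:deep}.

\begin{lemma}\label{lem:ds}
Under Assumption \ref{as:cost}, after $O(n\log n)$ time for initialization, one can maintain a node of smallest event level and perform each pivot in time $O(\log^2n)$ times its cost. For an open node $v$, one can also, in $O(\log^2n)$ time, add a constant to $f_v'$, or find the node $q$ on the path from its root to $v$ that minimizes $c_q-Z_q(s)$ for a given $s$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $G$ be a plane graph with $n$ nodes and $k$ layers. Algorithm \ref{alg:main} returns the solution of problem \eqref{prob}, however ties are broken. Each edge enters $F$ at most $8k-6$ times, and there are at most $19nk$ pivots. The number of pivots is at most $3n-2$ on a tree and $O(n^{3/2})$ on a rectangular grid. Under Assumption \ref{as:cost}, the running time is $O(nk\log^2n)$.
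\end{theorem}
\begin{proof}
Correctness is Proposition \ref{prop:correct} with $i=1$. By Proposition \ref{prop:count}, each dart enters at most $4k-3$ times. The sum \eqref{eq:count} is at most $2|E|(3k-2)+nk$. This is at most $19nk$ in general, and it equals $3n-2$ for a tree. The running time follows from Lemma \ref{lem:ds}.
\end{proof}

\begin{remark}
Take the constraints $x_1\le\dots\le x_n$ on a chain, and draw the auxiliary edges so that $n\prec\dots\prec1$. The trees of $F$ are then intervals. Each pivot pools the interval of smallest value with its open left neighbor, or closes it if there is none. In this case Algorithm \ref{alg:main} is a version of the PAVA.
\end{remark}

We end this section by showing that the analysis is sharp on grids.

\begin{proposition}\label{prop:lower}
There are least squares instances on the $N\times N$ grid, $n=N^2$, on which Algorithm \ref{alg:main} makes $\Omega(n^{3/2})$ pivots.
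\end{proposition}
\begin{proof}
Let $m=\lfloor N/4\rfloor$. Split the central square $V_m$ into two interlocking combs: $A$ contains its left column, $B$ contains its right column, and the remaining parts of its rows go to $A$ and $B$ alternately. Both sets are connected, and $\Omega(n)$ edges join them. In one row that meets $V_m$, let $a_i$ and $b_i$, $1\le i\le m$, be the $i$-th nodes from the left and from the right. They have depth $i$.

Constrain $x$ to be constant on $A$ and on $B$, and impose $x_{a_1}\le\dots\le x_{a_m}$ and $x_{b_1}\le\dots\le x_{b_m}$. All other coefficients are zero. Let $f_v(x)=\frac12(x-y_v)^2$. For $i<m$, put $y_{a_i}=(2n)^{m-i}$ if $i$ is odd and $y_{b_i}=(2n)^{m-i}$ if $i$ is even. All other data are zero.

For $i<m$, the last sum in \eqref{prob:i} vanishes, and the constant of Appendix \ref{app:inf} enforces the constraints of this subproblem as well. Let $i$ be odd. On $A\cup\{a_i,\dots,a_{m-1}\}$, the vector $x^{(i)}$ has the same mean as $y$ and is largest on $A$. Its value on $A$ is therefore at least $2(2n)^{m-i-1}$. Its value on $B$ is at most the largest datum on $B\cup\{b_i,\dots,b_{m-1}\}$, hence at most $(2n)^{m-i-1}$. For even $i$, the roles of $A$ and $B$ are exchanged.

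Let $s_i$ be the smaller of the two values. Ranks never increase, so Proposition \ref{prop:correct} gives $s_{m-1}\le\dots\le s_1$. Consider the moment when all pivots of level at most $s_i$ have been made. By Proposition \ref{prop:correct} and \eqref{eq:rank}, all darts from $A$ to $B$ are then forward if $i$ is odd, and all darts from $B$ to $A$ are forward if $i$ is even. By Lemma \ref{lem:pivot}, an edge can reverse its forward dart only by passing through $F$. So each of $\Omega(n)$ edges enters $F$ at least $m-2$ times.
\end{proof}

\section{Planar graphs with many layers}\label{sec:deep}

A planar graph can have $\Omega(n)$ layers. We handle this case by running Algorithm \ref{alg:main} on a subgraph with few layers, where it proposes levels, and testing these levels by minimum cuts in the whole graph. The search for a median level follows the idea of parametric search \cite{meg}, and its step 3 is the intersection step of Eisner and Severance \cite{es}.

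For $U\subseteq V$, define
\[
\mathcal E_s(U)=\sum_{v\in U}f_v'(s)+\sum_{u\in U,\ w\notin U}c(u,w).
\]
Every flow $z$ satisfies
\begin{equation}\label{eq:cut}
\mathcal E_s(U)\ge\sum_{v\in U}\Big(f_v'(s)+\sum_wz(v,w)\Big),
\end{equation}
with equality if $z$ saturates all darts leaving $U$. For the flow in \eqref{eq:kkt}, the right-hand side is $\sum_{v\in U}(f_v'(s)-f_v'(x_v^*))$. This gives the known threshold property \cite{hoch01}: the sets $\{x^*>s\}$ and $\{x^*\ge s\}$ are the smallest and the largest minimizer of $\mathcal E_s$. Inequality \eqref{eq:cut} also shows that $W$ minimizes $\mathcal E_s$ whenever \eqref{eq:inv} holds.

By \cite[Theorem 1.1]{bkmnw}, a maximum flow with multiple sources and sinks in a directed planar graph with $n$ nodes can be found in $O(n\log^3n)$ time. Attach to each $v$ a pendant source or sink of capacity $|f_v'(s)|$, according as $f_v'(s)$ is negative or positive. Cut capacities then equal $\mathcal E_s$ up to a constant, and the residual graph yields both extreme minimizers. We call this computation a \emph{test} of $s$. The level $s$ is \emph{low} if $|\{x^*>s\}|>n/2$, \emph{high} if $|\{x^*<s\}|>n/2$, and \emph{balanced} otherwise. Our goal is to find a balanced level.

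\subsection{Two sweeps}

We use Baker's layering \cite{baker}. Compute graph distances from a node on the outer face, let $L=\lceil\sqrt n\rceil$, and let $S$ be the smallest of the $L$ classes of nodes defined by distance modulo $L$. Then $|S|\le\sqrt n$. Every component of $G-S$ has at most $L$ layers. Indeed, a shortest path from one of its nodes to the starting node ends, or leaves the component for good, after at most $L$ nodes of the component. The last of these nodes lies on the outer face of the component.

Fix a \emph{pattern} $R\subseteq S$. Up to a term independent of $U$, the function $U\mapsto\mathcal E_s(R\cup U)$ on subsets of $V\setminus S$ is the cut function of an instance of \eqref{prob} on $G-S$. In this instance $f_v'$ is increased by
\[
\sum_{w\in S\setminus R}c(v,w)-\sum_{w\in R}c(w,v).
\]
We call it the \emph{$R$-problem}. Removing a node from $R$ adds nonnegative constants to the derivatives at its neighbors.

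Algorithm \ref{alg:main} can absorb such a change while paused at a level $s$. Suppose that $\delta\ge0$ is to be added to $f_v'$. If $v$ is closed, add it at once. Otherwise find the node $q$ of least slack $c_q-Z_q(s)$ on the path from the root to $v$, and add the smaller of $\delta$ and this slack. If part of $\delta$ remains, call \textit{pivot}$(q)$ and repeat with the remainder. Like an increase of $s$, this operation only increases values from parent to child and values $e_v$ at roots and closed nodes. So the proof of Lemma \ref{lem:inv} shows that \eqref{eq:inv} is preserved. Proposition \ref{prop:count} allows arbitrary choices of $q$, and hence the total cost of all pivots is still $O(nL)=O(n^{3/2})$.

We maintain a low level $a$ and a high level $b$, initially $\eta^--1$ and $\eta^++1$ in the notation of Appendix \ref{app:inf}. The \emph{lower sweep} is a run of Algorithm \ref{alg:main} on all components of $G-S$, paused at level $a$, with pattern $R=S\cap\{x^*>a\}$. When $a$ increases, we first continue the run up to the new level and then shrink $R$ as just described. The lower sweep is \emph{clean} if none of its event levels is less than $b$. The \emph{upper sweep} is defined in the same way for the instance obtained by substituting $-x$ for $x$, with $-b$ and $-a$ in place of $a$ and $b$.

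\begin{lemma}\label{lem:clean}
Let the lower sweep be clean, and let $a<s<b$. If $S\cap\{x^*>s\}=R$, then $\{x^*>s\}=\{x^*>a\}$.
\end{lemma}
\begin{proof}
Let $y$ solve the $R$-problem. The current configuration satisfies \eqref{eq:inv} both at $a$ and at $b$. So its open set $W$ minimizes the cut function of the $R$-problem at both levels. Hence $\{y>a\}\subseteq W\subseteq\{y\ge b\}$, and therefore $\{y>s\}=\{y>a\}$.

For $t\in\{a,s\}$, the smallest minimizer $\{x^*>t\}$ of $\mathcal E_t$ meets $S$ in $R$. It is thus also the smallest minimizer among the sets that meet $S$ in $R$, which is $R\cup\{y>t\}$.
\end{proof}

\subsection{The search for a balanced level}

We repeat the following round, and stop as soon as a test finds a balanced level.
\begin{enumerate}
\item If the lower sweep is not clean, continue it with its present pattern until the new pivots have total cost at least $n$ or no event level is less than $b$. Perform a binary search with tests on the levels of these pivots. Move $a$ to the largest low one and $b$ to the smallest high one, where these exist. Undo the pivots whose levels are high.
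\item Otherwise, if the upper sweep is not clean, treat it symmetrically.
\item Otherwise, solve $\mathcal E_s(\{x^*>a\})=\mathcal E_s(\{x^*\ge b\})$ for $s$ and test $s$. Move $a$ to $s$ if it is low, and move $b$ to $s$ if it is high.
\item Bring both sweeps to their new levels and patterns.
\end{enumerate}

\begin{lemma}\label{lem:rounds}
The search stops after $O(\sqrt n)$ rounds.
\end{lemma}
\begin{proof}
Each of the two patterns only shrinks, so there are at most $2|S|$ changes of pattern.

Consider step 3. The set $Y=\{a<x^*<b\}$ is nonempty, being the intersection of two sets with more than $n/2$ nodes. By the equality case of \eqref{eq:cut}, the equation reads
\[
\sum_{v\in Y}\big(f_v'(s)-f_v'(x_v^*)\big)=0 .
\]
Thus $a<\min_Yx^*\le s\le\max_Yx^*<b$. If $s$ is low, then $\{x^*>s\}\ne\{x^*>a\}$, and Lemma \ref{lem:clean} shows that the lower pattern changes. If $s$ is high, the upper pattern changes by symmetry. So step 3 occurs $O(\sqrt n)$ times.

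Consider step 1. It keeps new pivots of total cost at least $n$ only $O(\sqrt n)$ times, because kept pivots are never undone later. In every other case, no event level is less than the new $b$ when the step ends. The lower sweep is then clean at the end of the round unless its pattern changes. A clean sweep stays clean until its pattern changes, since the interval $(a,b)$ only shrinks. Hence these other cases occur $O(1+|S|)$ times. Step 2 is symmetric.
\end{proof}

\begin{theorem}\label{thm:planar}
Under Assumptions \ref{as:convex} and \ref{as:cost}, problem \eqref{prob} on any planar graph with $n$ nodes can be solved exactly by a deterministic algorithm in $O(n^{3/2}\log^4n)$ time.
\end{theorem}
\begin{proof}
A round makes $O(\log n)$ tests and undoes pivots of total cost $O(n)$. Undoing is done from a log of memory changes. The kept pivots have total cost $O(n^{3/2})$, and the changes of pattern add $O(n)$ constants in all. By Lemmas \ref{lem:ds} and \ref{lem:rounds}, a balanced level $s$ is found in $O(n^{3/2}\log^4n)$ time.

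The test of $s$ identifies the sets $\{x^*>s\}$, $\{x^*=s\}$ and $\{x^*<s\}$. By \eqref{eq:kkt}, the multipliers on edges between different sets are known. After they are absorbed into the losses as linear terms, the first and third sets define independent planar instances with at most $n/2$ nodes each. We solve their components recursively. At depth $j$ of the recursion the instances are disjoint and have at most $n/2^j$ nodes each, so together they take $O(2^{-j/2}n^{3/2}\log^4n)$ time. Summing over $j$ proves the theorem.
\end{proof}

\section{Conclusion}\label{sec:con}

We have extended the recursive active-set approach from trees to plane graphs. Each edge enters the active set $O(k)$ times during the whole recursion. This gives a linear number of pivots on trees and outerplanar graphs, and a worst case of $\Theta(n^{3/2})$ pivots on square grids. The algorithm of Theorem \ref{thm:planar} covers all planar graphs, but it also uses minimum cuts. We do not know whether pivoting alone achieves a subquadratic bound when the number of layers is of order $n$.

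\section{Appendix}

\subsection{Infinite coefficients}\label{app:inf}

Let $\eta^-$ and $\eta^+$ be the smallest and the largest of the zeros of the functions $f_v'$. Truncating a vector to $[\eta^-,\eta^+]$ does not increase the objective. So the entries of the solution lie in this interval, whatever the coefficients are. Replace every infinite coefficient by
\[
M=1+\sum_{v\in V}\big(f_v'(\eta^+)-f_v'(\eta^-)\big),
\]
and let $x$ solve the resulting problem. Suppose that $x_u>x_w$ for a dart $(u,w)$ whose coefficient was replaced. Summing \eqref{eq:kkt} over $U=\{v:x_v\ge x_u\}$ gives $M\le-\sum_{v\in U}f_v'(x_v)<M$, which is impossible. Hence $x$ satisfies all order constraints and solves the original problem.

\subsection{Proof of Lemma \ref{lem:ds}}\label{app:ds}

\paragraph{The entering dart.}
Store the ranks explicitly. Store $\Lambda$ in a balanced search tree that supports splitting and concatenation, with separators between the lists of the roots. Locating $\Lambda(q)$, moving it, and comparing two positions take $O(\log n)$ time.

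For each edge outside $F$ whose ends have the same positive rank, mark the forward dart $+1$ and its reverse $-1$. By Lemma \ref{lem:tour}(b), applied to the trees $T_i$, these pairs are properly nested brackets. Keep sums and minimum prefix sums of the marks in the search tree. We can then find in $O(\log n)$ time the first position after $\Lambda(q)$ at which the sum of the marks following $\Lambda(q)$ reaches $-1$.

If this position exists and the matching dart lies in $\Lambda(q)$, that dart enters. The pivot is then flat, and at most four marks change. Otherwise, by the nesting, no candidate leads to a node of the same rank, and the pivot is descending. In that case we inspect all darts with tail in $X$ to find the entering dart and to update ranks and marks. This takes time $O(\log n)$ times the cost of the pivot.

\paragraph{The event levels.}
By Lemma \ref{lem:pivot}, a pivot changes $g_v$ only at the ends of the leaving and entering edges. We represent $F$ by top trees \cite[Theorem 1]{ahlt}. These are binary hierarchies of height $O(\log n)$ whose members, the \emph{clusters}, are connected sets of edges with at most two boundary nodes. A cluster is a single edge or the join of two clusters with one common node. Inserting an edge, deleting an edge, and \emph{exposing} one or two nodes as the boundary of their whole tree each require $O(\log n)$ splits and joins and $O(\log n)$ further time in the worst case. We show that the following data can be computed in $O(\log n)$ time per join, by adapting the bridge search of \cite{ovl}.

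For a cluster $K$, store the sum $g_K$ of the functions $g_v$ over its nonboundary nodes. Suppose that $K$ has a boundary node. Its \emph{spine} is the path between its boundary nodes, and is empty if there is only one. An edge off the spine cuts off a part of $K$ without boundary nodes. Regarding this part as $X_q$ defines an event level for the edge. Store the smallest of these levels and its edge.

If $K$ has two boundary nodes, keep the following for both directions of its spine. For a dart $d$ of the spine, split $g_K$ into the part $g_d^{\rm head}$ on the side of its head and the part $g_d^{\rm tail}$ on the side of its tail. Put
\[
P_K=\max_d\big(g_d^{\rm head}-c(d)\big),\qquad Q_K=\min_d\big(g_d^{\rm tail}+c(d)\big)=g_K-P_K .
\]
Both functions are continuous and nondecreasing, and they are represented implicitly. For a single edge they are constants. If $K$ has the same spine as one of its children, they are the functions of that child plus pooled functions. Otherwise the spine runs through a child $A$, a nonboundary node $y$, and a child $B$, in this order. Then $P_K=\max(P_B,\,P_A+g_y+g_B)$. The second argument minus the first is $P_A+g_y+Q_B$, an increasing bijection of $\Re$. With $\sigma_K$ its zero,
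\begin{equation}\label{eq:switch}
(P_K,Q_K)=\begin{cases}(P_B,\ g_A+g_y+Q_B)&\text{on }(-\infty,\sigma_K],\\ (P_A+g_y+g_B,\ Q_A)&\text{on }[\sigma_K,+\infty).\end{cases}
\end{equation}
We store $\sigma_K$, $P_K(\sigma_K)$ and $Q_K(\sigma_K)$.

The basic task is to find the zero $\zeta$ of $\Phi=\psi+P_A+Q_B$, where $\psi$ is a nonconstant pooled function whose nodes do not occur in $g_A$ or $g_B$. A cluster that has the same spine as a child is replaced by that child, the difference being added to $\psi$. If both clusters are of the type in \eqref{eq:switch}, let $\sigma^-\le\sigma^+$ be the numbers $\sigma_A,\sigma_B$ in increasing order. By monotonicity,
\[
\Phi(\sigma^-)\ \le\ \psi(\sigma^-)+P_A(\sigma_A)+Q_B(\sigma_B)\ \le\ \Phi(\sigma^+).
\]
The sign of the middle term shows that $\zeta\le\sigma^+$ or that $\zeta\ge\sigma^-$. By \eqref{eq:switch}, one cluster can then be replaced by a child, and a pooled function added to $\psi$, without changing $\Phi(\zeta)$. The new $\Phi$ is strictly increasing, so it has the same zero. If one cluster is a single edge, we evaluate $\Phi$ at the stored point of the other and descend in the same way. After $O(\log n)$ steps $\Phi$ is a pooled function, and we solve for $\zeta$. Evaluating $P_K$ or $Q_K$ at a given point, and finding the extremal dart there, takes one descent.

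This computes the data in \eqref{eq:switch}. The only other join that needs more than constant time is that of a cluster $A$ with two boundary nodes and a cluster $B$ with the single boundary node $y$, when $y$ ceases to be a boundary node. Direct the spine of $A$ towards $y$. The smallest event level on it is the zero of $P_A+g_y+g_B$, which is found by the same search.

Between operations, keep the root $r$ of each tree exposed. Its top cluster $K$ gives the smallest event level of the other nodes, and $Z_r=g_K+g_r$. A heap over the trees gives the overall minimum. To change $g_v$, expose $v$, after which no data stored in a cluster depend on $g_v$. Finally, expose $r$ and $v$, and direct the spine towards $v$. For a dart $d=(p,q)$ of the spine we have $Z_q=g_d^{\rm head}+g_v$. So one descent finds the least slack on the spine at level $s$, and we compare it with the slack $-Z_r(s)$ of the root. Each of these operations takes $O(\log^2n)$ time. \qed

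\subsection{An illustration}

Let $G$ be a triangle with nodes $1,2,3$ at $(1,0)$, $(0,1)$, $(-1,0)$, and place $o$ above it. Take $c=1$ on all darts and $f_v(x)=\frac12(x-y_v)^2$ with $y=(0,5,6)$. Writing $uv$ for the dart $(u,v)$, the initial list is $\Lambda=13,12,21,23,32,31$. The initial event levels are $-2$, $5$ and $8$.
\begin{enumerate}[(i)]
\item At $s=-2$, the root $1$ has $Z_1=s+2=0$. The candidates are $12$ and $13$, and $12$ enters.
\item At $s=0$, the value $z(2,1)=s+1$ reaches $1$. The edge $\{1,2\}$ leaves, and $13$ enters.
\item At $s=2$, the value $z(3,1)=s-1$ reaches $1$. There is no candidate, so node $1$ is closed.
\item At $s=3$, the root $2$ has $Z_2=s-3=0$, and $23$ enters.
\item At $s=4.5$, the root $3$ has $Z_3=2s-9=0$, and nodes $2$ and $3$ are closed.
\end{enumerate}
The solution is $x^*=(2,\,4.5,\,4.5)$, with multipliers $z(2,1)=z(3,1)=1$ and $z(3,2)=0.5$.

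\end{document}
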